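# Limits of group penalized regression for selecting correlated variables with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Wang, Chen and Li (2007) introduced the group SCAD penalty to find the transcription factors (TFs) that act on gene expression over a time course. Suppose that each effect curve has $d$ coefficients. In noise units, the usual guarantee for group SCAD needs curves of squared size of order $d$, whereas the threshold for a $\chi^2$ test is $d^{1/2}$. We ask how much of this gap a better penalty can close.

**Results:** We assume independent Gaussian errors and a fixed correlation matrix of the TFs, and let $d\to\infty$. Penalties are additive over TFs and independent of the responses. If two TFs have correlation $\rho\ne0$, every even penalty of concavity below $\min(1/2,1-|\rho|)$ needs order $d$. Now suppose that $s$ TFs have non-zero successive partial correlations. Then every penalty of concavity below the smallest eigenvalue of their correlation matrix needs more than order $d^{1-1/(2s)}$. For a model with two TFs and $0<|\rho|<1/2$, we construct a randomized even penalty of concavity $1/2$ that attains the threshold $d^{3/4}$.

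**Conclusions:** In this two-TF model, standardized group SCAD is rate optimal among even penalties of concavity below $1/2$. At concavity $1/2$, the best exponent drops from $1$ to $3/4$ if randomization is allowed. It stays at $3/4$ for every concavity below $1-|\rho|$.

## 1 INTRODUCTION

A time course experiment records the expression of each gene many times, while the binding of TFs to its promoter is described by covariates that do not change. Wang *et al.* (2007) modeled such data by a functional response regression. They expanded each effect curve in splines and applied the SCAD penalty of Fan and Li (2001) to each group of coefficients (gSCAD). They expected the joint use of all time points to increase power, and gave an oracle property for fixed curves and fixed knots. That property does not say how small a curve can be and still be selected.

Later work gives two different orders for the squared size of a selectable group of dimension $d$. For correlated designs, conditions such as those of Lounici *et al.* (2011) for the group Lasso (Yuan and Lin, 2006) require order $d$. This is the order of the squared estimation error. For orthogonal designs with a fixed number of groups, the optimal order is the testing threshold $d^{1/2}$, and thresholding the group norms attains it (Butucea *et al.*, 2023; Kolar *et al.*, 2011). Ingster and Stepanova (2014) treat smooth curves.

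Several lower bounds for penalized methods are also known. Jin *et al.* (2014) showed that cancellation between correlated effects makes the Lasso and subset selection suboptimal for rare and weak scalar signals. There the loss is a constant factor in signal strength. Zhang *et al.* (2017) built a design on which coordinate-separable penalties have local minima that predict poorly. Bellec (2018) bounded the prediction error of convex penalized estimators from below. To our knowledge, no earlier result bounds the dependence on $d$ of the selection threshold for penalties of arbitrary shape.

In this article, we give two such bounds and a construction that matches the second for two TFs. The penalties may differ between TFs and may use the design, but not the responses. The main restriction is on their concavity.

The first bound, of order $d$, holds for even penalties of concavity below $\min(1/2,1-|\rho|)$. It combines signal cancellation with a lemma of Song (2026) on Lipschitz images of Gaussian vectors.

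The second bound, of order $d^{1-1/(2s)}$, holds for $s$ successively correlated TFs under the usual sufficient condition for a strongly convex criterion. It uses the fact that, in a penalized fit, one TF learns about the others only through their fitted curves. Small fitted curves carry little information. We measure this information by an argument that Hadar *et al.* (2019) developed for distributed estimation of a correlation, and iterate it along the TFs.

Section 2 sets out the model. Section 3 states the lower bounds and the construction. Section 4 applies them to data-driven tuning and to smooth curves, and Section 5 discusses what remains open. Proofs are in the Supplementary Materials at the end.

## 2 FUNCTIONAL RESPONSE MODEL AND PENALIZED SELECTORS

For genes $i=1,\dots,n$ and times $t_1,\dots,t_T$, let
$$Y_i(t_j)=\mu(t_j)+\sum_{k=1}^K\beta_k(t_j)X_{ik}+\epsilon_{ij},$$
with independent $N(0,\sigma^2)$ errors and known $\sigma$. The columns of $X$ are centered and scaled so that $\Sigma=X'X/n$ is a correlation matrix. We regard curves as elements of $\mathbb R^T$ with inner product $\langle f,g\rangle=T^{-1}\sum_jf(t_j)g(t_j)$. Standard Gaussian vectors are defined relative to this inner product.

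Put $\varepsilon=\sigma/\sqrt{nT}$. Simple linear regression on TF $k$ at each time point gives the curve
$$U_k=n^{-1}\sum_iX_{ik}Y_i=\theta_k+\varepsilon\zeta_k,\qquad \theta_k=\sum_j\Sigma_{kj}\beta_j. \tag{1}$$
The $\zeta_k$ are jointly Gaussian and centered, with $\operatorname{Cov}(\zeta_j,\zeta_k)=\Sigma_{jk}I$. Unless stated otherwise, the true curves lie in a subspace $\mathcal H$ of dimension $d$. For cubic splines with $L$ interior knots, $d=L+4$.

### 2.1 Penalties and their concavity

After $\mu$ is profiled out, penalized least squares minimizes
$$\frac12\sum_{j,k}\Sigma_{jk}\langle b_j,b_k\rangle-\sum_k\langle U_k,b_k\rangle+\sum_kP_k(b_k). \tag{2}$$
Each $P_k:\mathbb R^T\to(-\infty,\infty]$ is lower semicontinuous, with $P_k(0)=0$. We use the following terms.

- The penalty has *concavity at most* $\kappa\ge0$ if every $P_k+\frac\kappa2\|\cdot\|^2$ is convex. Criterion (2) is then strongly convex when $\kappa<\lambda_{\min}(\Sigma)$.
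- It is *even* if $P_k(-b)=P_k(b)$, so that activation and repression are treated alike.
- It is *confined to* $\mathcal H$ if $P_k=\infty$ outside $\mathcal H$.
- It may be *random*, provided that it is independent of the responses.

The group Lasso and all convex roughness or sparsity penalties have concavity zero. Standardized gSCAD is $P_k(b)=p_\lambda(\|b\|)$, confined to $\mathcal H$, where
$$p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}.$$
Its concavity is $1/(a-1)$, about $0.37$ for $a=3.7$. Wang *et al.* (2007) penalize the raw B-spline coefficients instead. The concavity of that version depends on the basis and the covariate scales and can be much larger. Our results cover it only when it meets the stated bounds.

Define $\partial P_k(b)=\partial(P_k+\frac\kappa2\|\cdot\|^2)(b)-\kappa b$. A point $b$ is *stationary* if
$$U_k-\sum_j\Sigma_{kj}b_j\in\partial P_k(b_k)\quad\text{for all }k.$$
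Every local minimizer is stationary. A *penalized selector* picks a stationary point by any rule and reports its support. The closed convex set $C_k=\partial P_k(0)$ consists of the scores at which TF $k$ can stay out of the model.

### 2.2 Selection consistency

Let $\mathcal B(r)$ contain all $\beta\in\mathcal H^K$ in which every curve is either zero or of norm at least $r$. We let $d\to\infty$ with $K$, $\Sigma$ and $\kappa$ fixed. The quantities $n$, $T$, $r$ and the penalty may depend on $d$. A selector is *consistent at* $r$ if its probability of reporting a wrong support tends to zero uniformly over $\mathcal B(r)$. This probability includes any randomness in the penalty.

When $\Sigma$ is invertible, $\chi^2$ tests on the least squares curves are consistent if $r^2/(\varepsilon^2d^{1/2})\to\infty$. Classical testing bounds show that every consistent selector needs this condition (Baraud, 2002).

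## 3 LIMITS OF VARIABLE SELECTION BY GROUP PENALIZATION

### 3.1 Penalties of small concavity

Write $\rho=\Sigma_{12}$. If $\beta_2=-\rho\beta_1$ and the other curves vanish, then $\theta_2=0$, so simple linear regression does not see TF 2. The following finite-sample bound shows that penalized multiple regression does little better.

**PROPOSITION 1.** *Let $\rho\neq0$. Fix an even penalty of concavity at most $\kappa<\min(1/2,1-|\rho|)$, and put $\alpha=\Pr(\varepsilon\zeta_2\notin C_2)$. Let $g$ be standard Gaussian on $\mathcal H$ and set*
$$\beta_1=\frac{\varepsilon\sqrt{1-2\kappa}}{1-\rho^2}\,g,\qquad\beta_2=-\rho\beta_1,\qquad\beta_k=0\quad(k\ge3). \tag{3}$$
*Then (2) has a stationary point with support $\{1,2\}$ with probability at most $2\alpha$.*

The error probability at $\beta=0$ is at least $\alpha$. Thus the chance of success under (3) is at most twice the chance of a false selection when no TF acts.

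**THEOREM 1.** *Let $\rho\ne0$. In parts (1) and (2), suppose that a penalized selector with concavity at most $\kappa<1-|\rho|$ is consistent at $r$.*

*(1) If $\kappa<1/2$ and the penalty is even, whether random or not, then*
$$\liminf\frac{r^2}{\varepsilon^2d}\ge\frac{(1-2\kappa)\rho^2}{(1-\rho^2)^2}.$$

*(2) If $\kappa\le1/2$ and the penalty is non-random and confined to $\mathcal H$, whether even or not, then*
$$\liminf\frac{r^2}{\varepsilon^2d}\ge\frac{\rho^2}{16(1-\rho^2)^2}.$$

*(3) If $1/(a-1)<\lambda_{\min}(\Sigma)$, standardized gSCAD with $\lambda=2\varepsilon\sqrt d$ is consistent at $r=2\{a+\lambda_{\min}(\Sigma)^{-1/2}\}\varepsilon\sqrt d$.*

Without a smoothness restriction, $d=T$ and $\varepsilon^2d=\sigma^2/n$. For the penalties in parts (1) and (2), the smallest selectable effect then stays of order at least $\sigma/\sqrt n$, however many time points are measured. For the $\chi^2$ test it decreases like $T^{-1/4}$.

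### 3.2 Penalties that keep the criterion strongly convex

Write $[k]=\{1,\dots,k\}$, and let $\Sigma_{[k]}$ be the corresponding principal submatrix. We call TFs $1,\dots,s$ *successively correlated* if, for each $2\le k\le s$, the regression of column $k$ of $X$ on columns $1,\dots,k-1$ gives column $k-1$ a non-zero coefficient. Equivalently, the partial correlation of TFs $k-1$ and $k$ given the earlier ones is non-zero. This holds for almost every correlation matrix. For $s=2$ it says that $\rho\neq0$.

**THEOREM 2.** *Let TFs $1,\dots,s$ be successively correlated, with $s\ge2$. Consider any penalty, random or not, of concavity at most $\kappa<\lambda_{\min}(\Sigma_{[s]})$. If a penalized selector is consistent at $r$, then*
$$\frac{r^2}{\varepsilon^2d^{\,1-1/(2s)}}\to\infty.$$

No symmetry of the penalty is assumed. The exponents are $3/4,\,5/6,\,7/8,\dots$, so they approach the exponent of gSCAD as $s$ increases.

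### 3.3 A randomized penalty of concavity one half

Let $m=\lceil\sqrt d\,\rceil$. Draw a uniformly distributed $m$-dimensional subspace $E$ of $\mathcal H$, and let $F$ be its orthogonal complement in $\mathcal H$. For $b\in\mathcal H$, write $b_E,b_F$ for the projections, and put $p=\|b_E\|$ and $q=\|b_F\|$. Define
$$P(b)=\lambda\max(p,q)+\lambda'q-h(p)-h(q),\qquad h(t)=\tfrac14\{t^2-(t-2\lambda)_+^2\}, \tag{4}$$
confined to $\mathcal H$, where
$$\lambda=\varepsilon(\sqrt m+\ell),\qquad\lambda'=\varepsilon(\sqrt{d-m}+\ell).$$
The penalty is even. Its concavity is at most $1/2$, because
$$P(b)+\tfrac14\|b\|^2=\lambda\max(p,q)+\lambda'q+\tfrac14(p-2\lambda)_+^2+\tfrac14(q-2\lambda)_+^2$$
is convex in $b$.

**THEOREM 3.** *Let $K=2$, $|\rho|<1/2$ and $r^2/(\varepsilon^2d^{3/4})\to\infty$. Use (4) for both TFs, with $\ell=\min\{\log d,\ r/(\varepsilon d^{3/8})\}$. Then (2) is strongly convex, and the support of its minimizer is consistent at $r$.*

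Once a TF shows enough signal, (4) shrinks its curve on $F$ and inflates it on $E$. The bias passed to the other TF therefore has opposite signs on the two subspaces. A true effect cannot be canceled on both.

The function $\lambda t-h(t)$ is a minimax concave penalty (Zhang, 2010), and Dai and Huling (2018) studied scalar penalties that inflate coefficients. What (4) adds is to inflate only on a small random subspace, with the remaining coordinates acting as a switch.

### 3.4 Thresholds for two transcription factors

Theorems 1–3 give matching bounds for the first three classes in Table 1. In the first two rows, gSCAD is used with $a=1+1/\kappa$. The second and third rows show that the randomization in (4) is necessary for penalties of concavity $1/2$ confined to $\mathcal H$.

**Table 1.** Selection thresholds for $K=2$ and $0<|\rho|<1/2$

| Class of selectors | Threshold for $r^2/\varepsilon^2$ | Attained by |
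|---|---|---|
| Even penalties, random or not, $0<\kappa<1/2$ | $d$ | gSCAD |
| Non-random penalties confined to $\mathcal H$, $\kappa=1/2$ | $d$ | gSCAD |
| Random penalties, $1/2\le\kappa<1-\lvert\rho\rvert$ | $d^{3/4}$ | Penalty (4) |
| All selectors | $d^{1/2}$ | $\chi^2$ tests |

## 4 APPLICATION TO TUNING AND TO SMOOTH CURVES

Wang *et al.* (2007) choose $\lambda$ and the number of knots by generalized cross-validation, which makes the penalty depend on the responses. The curves in (3) depend on the penalty only through the bound $\kappa$, so they also defeat a choice from a finite list.

**COROLLARY 1.** *Let $K=3J$, and let $\Sigma$ be block diagonal with $J$ pairs of correlation $\rho\neq0$ and $J$ single TFs. Draw the curves of each pair independently as in (3), and give the single TFs zero curves. Fix $N$ even penalties of concavity at most $\kappa<\min(1/2,1-|\rho|)$, each applied in common to all TFs. The probability that any of them has a stationary point with the true support is at most $N2^{-J}$.*

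The list may mix penalty families, tuning parameters and spline spaces. With 96 TFs and a million candidates, the bound is below $3\times10^{-4}$ for every $d$. On the same data, $\chi^2$ tests succeed with probability tending to one as $d\to\infty$.

The thresholds also translate into rates for smooth curves. Let $\phi_1,\dots,\phi_T$ be an orthonormal basis and $\nu>0$. In the definition of $\mathcal B(r)$, replace $\beta_k\in\mathcal H$ by
$$\sum_ll^{2\nu}\langle\beta_k,\phi_l\rangle^2\le1.$$
Let $\varepsilon\to0$ with $T\ge\varepsilon^{-4/(4\nu+1)}$, and put $r_\gamma=\varepsilon^{2\nu/(2\nu+\gamma)}$.

**COROLLARY 2.** *For the designs and penalties of Theorem 1(1) and Theorem 2, consistency fails if $r/r_\gamma\to0$, with $\gamma=1$ and $\gamma=1-1/(2s)$ respectively. For the designs of Theorem 1(3) and Theorem 3, the penalties there, confined to a suitable subspace, are consistent if $r/r_\gamma\to\infty$, with $\gamma=1$ and $\gamma=3/4$ respectively.*

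For $\nu=2$ and fixed $\sigma$, the first and third classes of Table 1 thus have optimal rates $(nT)^{-2/5}$ and $(nT)^{-8/19}$. The testing rate is $(nT)^{-4/9}$.

## 5 CONCLUSIONS AND DISCUSSION

We have asked how far gSCAD can be improved by changing its penalty. Under the conditions of Theorem 1, no even penalty of concavity below $1/2$ improves the order of its selection threshold. For two TFs with $0<|\rho|<1/2$, a randomized penalty of concavity $1/2$ gains a factor $d^{1/4}$ in squared effect size. No penalty of concavity below $1-|\rho|$ gains more.

Two questions remain open. We have shown that the exponent in Theorem 2 is attained only for $K=s=2$. We also do not know whether a non-random penalty of concavity between $1/2$ and $1-|\rho|$ can beat order $d$.

The lower bounds do not cover highly non-convex criteria such as subset selection, or TF-specific weights computed from a pilot fit. They assume Gaussian errors that are independent over time. The differences between the rates appear as $d$ grows, so they do not contradict the yeast analysis of Wang *et al.* (2007), which used six basis functions.

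## SUPPLEMENTARY MATERIALS

Dividing all curves by $\varepsilon$ and replacing $P_k$ by $\varepsilon^{-2}P_k(\varepsilon\,\cdot)$ preserves concavity. We therefore take $\varepsilon=1$ in S1–S4. Positive constants $c,C$ do not depend on $d$, $T$ or the particular penalty.

### S1 Preliminary results

We use three known facts. Here $G$ is a standard Gaussian vector.

**Gaussian concentration.** If $\Psi$ is real and $L$-Lipschitz, then $\operatorname{Var}\Psi(G)\le L^2$, and $\Psi(G)$ exceeds its median by more than $t$ with probability at most $e^{-t^2/(2L^2)}$. If also $\Psi\ge0$ and $\Pr\{\Psi(G)=0\}\ge1/2$, integration gives
$$\mathbb E\exp\{\Psi(G)^2/(4L^2)\}\le2. \tag{5}$$

**Lipschitz images** (Song, 2026, Lemma 2.4). If $\Psi:\mathbb R^N\to\mathbb R^N$ is 1-Lipschitz, then $\Psi(G)-\mathbb E\Psi(G)$ has the law of $(G'+G'')/2$, where $G'$ and $G''$ are standard Gaussian and possibly dependent. Padding with zeros extends this to targets of smaller dimension. If $\mathbb E\Psi(G)=0$ and $D$ is closed and convex, it follows that
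$$\Pr\{\Psi(G)\notin D\}\le2\Pr(G'\notin D). \tag{6}$$

**Strong data processing** (see Hadar *et al.*, 2019). Let $(Z_1,Z_2)$ consist of $d$ independent standard Gaussian pairs of correlation $\varrho$. If $M$ and $Z_2$ are conditionally independent given $Z_1$, the mutual informations satisfy
$$I(Z_2;M)\le\varrho^2I(Z_1;M). \tag{7}$$
Indeed, the conditional entropy power inequality and convexity give
$$e^{-2I(Z_2;M)/d}\ge\varrho^2e^{-2I(Z_1;M)/d}+1-\varrho^2\ge e^{-2\varrho^2I(Z_1;M)/d}.$$

We also need a deterministic lemma.

**LEMMA 1.** *Let $A\subset[K]$ satisfy $\lambda_A:=\lambda_{\min}(\Sigma_{AA})>\kappa$. Criterion (2) restricted to $A$ has a unique stationary point $\eta_A=\eta_A(U_A)$. If a change $\Delta u$ in $U_A$ changes $\eta_A$ by $\Delta\eta$, then*
$$\langle\Delta u,\Delta\eta\rangle\ge(\lambda_A-\kappa)\|\Delta\eta\|^2. \tag{8}$$
*Let $k\in A$, $S=A\setminus\{k\}$ and $V=U_k-\Sigma_{kS}\eta_S$. The $k$th curve of $\eta_A$ vanishes if and only if $V\in C_k$, and*
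$$\|\eta_A-(\eta_S,0)\|\le\operatorname{dist}(V,C_k)/(\lambda_A-\kappa). \tag{9}$$

*Proof.* The restricted criterion is strongly convex, which gives existence and uniqueness. The vector $U_A-(\Sigma_{AA}-\kappa I)\eta_A$ is a subgradient at $\eta_A$ of the convex function $\sum_{j\in A}\{P_j(b_j)+\frac\kappa2\|b_j\|^2\}$. Monotonicity of subgradients gives (8). In particular, $\eta_A$ is $(\lambda_A-\kappa)^{-1}$-Lipschitz.

A point $(b_S,0)$ is stationary exactly when $b_S=\eta_S$ and $V\in C_k$. Moving $U_k$ by $\operatorname{dist}(V,C_k)$ makes $(\eta_S,0)$ stationary, so (9) follows from the Lipschitz bound. ∎

Any stationary point of the full criterion with support in $A$ agrees with $\eta_A$ on $A$.

For TFs 1 and 2, write $\eta=\eta_{\{1\}}$, $\omega=\sqrt{1-\rho^2}$, $\zeta=\zeta_1$ and $\zeta_2=\rho\zeta+\omega\xi$. Here $\xi$ is standard Gaussian and independent of $\zeta$. The score of TF 2 is
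$$V=U_2-\rho\eta(U_1)=\theta_2+\rho\{\zeta-\eta(\theta_1+\zeta)\}+\omega\xi. \tag{10}$$
When the other curves vanish,
$$\beta_1=(\theta_1-\rho\theta_2)/\omega^2,\qquad\beta_2=(\theta_2-\rho\theta_1)/\omega^2. \tag{11}$$

### S2 Proofs of Proposition 1 and Theorem 1

Let $\Delta\eta$ be the change in $\eta(\theta_1+\zeta)$ caused by changes $\Delta\theta_1$ and $\Delta\zeta$. Inequality (8) with $\lambda_A=1$ gives
$$\|\Delta\zeta-\Delta\eta\|^2\le\|\Delta\zeta\|^2+2\langle\Delta\theta_1,\Delta\eta\rangle-(1-2\kappa)\|\Delta\eta\|^2. \tag{12}$$

*Proposition 1.* Under (3), $\theta_1=\sqrt{1-2\kappa}\,g$ and $\theta_2=0$. Completing the square bounds the right side of (12) by $\|\Delta\zeta\|^2+\|\Delta g\|^2$. Since $\rho^2+\omega^2=1$, the Cauchy–Schwarz inequality shows that $V$ in (10) is a 1-Lipschitz function of $(g,\zeta,\xi)$.

The penalty is even, so $\eta$ is odd and $\mathbb EV=0$. By (6), $\Pr(V\notin C_2)\le2\alpha$. By Lemma 1, a stationary point with support $\{1,2\}$ requires $V\notin C_2$. ∎

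*Theorem 1(1).* Consistency at $\beta=0$ forces $\mathbb E\alpha\to0$, where the expectation is over the penalty. By Proposition 1, the probability of success under (3) tends to zero. Under (3), $\|\beta_1\|\ge\|\beta_2\|$, and $\|\beta_2\|^2/d\to(1-2\kappa)\rho^2/\omega^4$ in probability. If the stated bound failed, then along a subsequence $\beta\in\mathcal B(r)$ with probability tending to one. This contradicts consistency. ∎

*Theorem 1(2).* Fix $\theta_1\in\mathcal H$, put $\bar\eta=\mathbb E\eta(\theta_1+\zeta)\in\mathcal H$, and choose $\theta_2=\rho\bar\eta$. Then $\mathbb EV=0$. By (12) with $\Delta\theta_1=0$, the score $V$ is 1-Lipschitz in $(\zeta,\xi)$. As before, support $\{1,2\}$ is reported with probability at most $2\alpha\to0$. By (11),
$$\min(\|\beta_1\|,\|\beta_2\|)\ge|\rho|(\|\theta_1\|-\|\bar\eta\|)/\omega^2.$$

It remains to find $\theta_1$ with $\|\theta_1\|-\|\bar\eta\|\ge\sqrt d/4-O(1)$. Take $\theta_1=g/2$ at random. Then $\theta_1+\zeta$ has the law of $G+(\sqrt{5/4}-1)G_{\mathcal H}$, where $G_{\mathcal H}$ is the projection of $G$ on $\mathcal H$. By (9), $\|\eta(u)\|\le2\operatorname{dist}(u,C_1)$. Consistency at $\beta=0$ and (5) give $\mathbb E\operatorname{dist}(G,C_1)=O(1)$. Since $2(\sqrt{5/4}-1)\le1/4$,
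$$\mathbb E(\|\theta_1\|-\|\bar\eta\|)\ge\tfrac14\mathbb E\|g\|-O(1)=\tfrac14\sqrt d-O(1).$$
Some value of $\theta_1$ does at least as well as this average. ∎

*Theorem 1(3).* Consider the least squares fit in $\mathcal H$ on the true support. The score of each null TF, projected on $\mathcal H$, is centered Gaussian with covariance at most $I_d$. The error of each fitted curve is centered Gaussian with covariance at most $I_d/\lambda_{\min}(\Sigma)$.

With probability tending to one, the null scores therefore have norm below $\lambda=2\sqrt d$, and the fitted curves have norm above $a\lambda$. The fit is then stationary, and the stationary point is unique. ∎

### S3 Proof of Theorem 2

Fix $B>0$ and put $\tau^2=Bd^{-1/(2s)}$. We construct priors $\Pi_0,\dots,\Pi_s$ and show that the error probabilities under them cannot all tend to zero.

**Step 1: the priors.** Let $g_1,\dots,g_s$ be independent $N(0,\tau^2I)$ vectors on $\mathcal H$. Set $\theta_1=g_1$ and $c_1=1$. For $k\ge2$, let $w=\Sigma_{[k-1]}^{-1}\Sigma_{[k-1],k}$ and define
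$$\theta_k^0=\sum_{j<k}w_j\theta_j,\qquad c_k=w_{k-1}c_{k-1},\qquad\theta_k=\theta_k^0+c_k(g_k-g_{k-1}).$$
By induction, $\theta_k$ is $c_kg_k$ plus a combination of earlier $g_j$. Successive correlation gives $c_k\ne0$.

Let $\Pi_0$ be the point mass at zero. Under $\Pi_k$, put $\beta_{[k]}=\Sigma_{[k]}^{-1}\theta_{[k]}$ and set the other curves to zero. The linear map from $g_{[k]}$ to $\beta_{[k]}$ is invertible and depends only on $\Sigma$. Hence, with probability tending to one,
$$c\tau^2d\le\|\beta_j\|^2\le C\tau^2d\qquad(j\le k), \tag{13}$$
where $c$ and $C$ depend only on $\Sigma$.

Given $\beta$, the mean of $U_{[k]}$ is $(\theta_{[k-1]},\theta_k^0)$ under $\Pi_{k-1}$ and $(\theta_{[k-1]},\theta_k)$ under $\Pi_k$. Passing from $\theta_k^0$ to $\theta_k$ replaces $g_{k-1}$ by $g_k$. Thus the two centered Gaussian laws of $U_{[k]}$ differ only in the covariance between $U_{k-1}$ and $U_k$. That covariance changes by $-c_kc_{k-1}\tau^2$ in each coordinate of $\mathcal H$.

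Suppose that all $s+1$ error probabilities tend to zero. For each $d$, fix a realization of the penalty such that their sum still tends to zero. Let
$$V_k=U_k-\Sigma_{k,[k-1]}\eta_{[k-1]},$$
and write $\Pr_k$ and $\mathbb E_k$ for probability and expectation under $\Pi_k$. Stationarity and Lemma 1 give
$$\Pr\nolimits_{k-1}(V_k\in C_k)\to1,\qquad\Pr\nolimits_k(V_k\in C_k)\to0. \tag{14}$$

Let $D_k$ be the Kullback–Leibler divergence of the law of $V_k$ under $\Pi_k$ from its law under $\Pi_{k-1}$. Put $\delta_k=\mathbb E_k\operatorname{dist}(V_k,C_k)^2$. Since $V_1=U_1$,
$$D_1=\tfrac d2\{\tau^2-\log(1+\tau^2)\}\le\tau^4d/4.$$

**Step 2: $\delta_k\le C(1+D_k)$.** Under $\Pi_{k-1}$, the vector $U_{[k]}$ is a linear image, of bounded operator norm, of a standard Gaussian vector. By Lemma 1, $\operatorname{dist}(V_k,C_k)$ is an $L$-Lipschitz function of that vector, for a constant $L$. By (14), inequality (5) applies for large $d$. The entropy inequality
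$$\mathbb E_Q\Psi\le\mathrm{KL}(Q\|R)+\log\mathbb E_Re^\Psi$$
then gives $\delta_k\le4L^2(D_k+\log2)$.

**Step 3: $D_k\le C\tau^4\delta_{k-1}$ for $k\ge2$.** Let $v=\lambda_{\min}(\Sigma_{[s]})/2$. Under $\Pi_{k-1}$, the covariance of $U_{[k]}$ is at least $2vI$. We can therefore represent it as
$$U_j=W_j\ \ (j\le k-2),\qquad U_{k-1}=W_{k-1}+\sqrt v\,Z_1,\qquad U_k=W_k+\sqrt v\,(Z_2+Z_3).$$
Here $W$ is Gaussian, $Z_1$ and $Z_2$ are standard on $\mathcal H$, $Z_3$ is standard on $\mathbb R^T$, and all four are independent.

By Step 1, the same representation holds under $\Pi_k$, with one change: $Z_1$ and $Z_2$ have coordinatewise correlation $\varrho=-c_kc_{k-1}\tau^2/v$. This is a valid correlation for large $d$. Define
$$\Delta=\Sigma_{k,[k-1]}\{\eta_{[k-1]}-(\eta_{[k-2]},0)\},\qquad M=\sqrt v\,Z_3-\Delta.$$
The vector $\Delta$ is a function of $(W,Z_1)$, so its law is the same under both priors. By (9), $\mathbb E\|\Delta\|^2\le C\delta_{k-1}$. Also
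$$V_k=W_k-\Sigma_{k,[k-2]}\eta_{[k-2]}+\sqrt v\,Z_2+M$$
is a function of $(W,M,Z_2)$.

The marginal laws of $(W,M)$ and of $Z_2$ are the same under both priors, and the two are independent under $\Pi_{k-1}$. With information computed under $\Pi_k$, we obtain
$$D_k\le I(Z_2;W,M)=I(Z_2;M\mid W)\le\varrho^2I(Z_1;M\mid W)\le\varrho^2\,\frac{\mathbb E\|\Delta\|^2}{2v}.$$
The first inequality is data processing. The equality holds because $Z_2$ is independent of $W$. The next inequality is (7), applied given $W$. The last bounds the information by the mean divergence of $N(-\Delta,vI)$ from $N(0,vI)$.

**Step 4: conclusion.** Steps 2 and 3 give $D_k\le C\tau^4(1+D_{k-1})$. Therefore
$$D_s\le C(\tau^4+\tau^{4s}d)=O(1).$$
But (14) forces $D_s\to\infty$. The error probabilities thus cannot all tend to zero, even along a subsequence.

Finally, suppose that $r^2/d^{1-1/(2s)}$ is bounded along a subsequence. For $B$ large enough, (13) shows that each prior lies in $\mathcal B(r)$ with probability tending to one along it. Consistency would make all the error probabilities tend to zero, which is impossible. ∎

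### S4 Proof of Theorem 3

The criterion is strongly convex because $1/2<1-|\rho|$. We project all curves on $\mathcal H$. By symmetry it suffices to treat TF 2.

Put $u=U_1$, $z=u-\eta(u)$, $f=\omega^2\beta_2$ and $m'=d-m$. By (10) and (11),
$$V=v+\omega\xi,\qquad v=\rho z+f,$$
where $\xi$ is independent of $(u,E)$. TF 2 is omitted exactly when $V\in C_2$. This set is the subdifferential at zero of $\lambda\max(p,q)+\lambda'q$, namely
$$C_2=\{b:\ \|b_E\|\le\lambda,\ \ \|b_E\|+\|b_F\|\le\lambda+\lambda'\}. \tag{15}$$

**Step 1: the residual $z$.** Let $x=\|u_E\|$ and $y=\|u_F\|$, which are positive almost surely. The penalty depends only on the two norms, so
$$\eta(u)=p\,u_E/x+q\,u_F/y,\qquad z=z_1u_E/x+z_2u_F/y,$$
with $p,q\ge0$, $z_1=x-p$ and $z_2=y-q$.

The optimality conditions give a number $t\in[0,1]$, equal to 1 if $p>q$ and to 0 if $p<q$, such that
$$z_1\le t\lambda-h'(p),\qquad z_2\le\lambda'+(1-t)\lambda-h'(q).$$
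The first is an equality if $p>0$, and the second if $q>0$. Here $h'(p)=\min(p/2,\lambda)$. We claim that
$$|z_1|\le\lambda,\qquad\min(y,\lambda'-\lambda)\le z_2\le\lambda'+(\lambda-x)_+. \tag{16}$$
Only the last inequality needs an argument. It is immediate if $t=1$ or $q\ge2\lambda$. Otherwise $p\le q<2\lambda$, so
$$x=p+z_1\le t\lambda+p/2\le t\lambda+h'(q),$$
which gives $z_2\le\lambda'+\lambda-x$.

We also have
$$y>x+\lambda'+2\lambda\quad\Longrightarrow\quad z_1=-\min(x,\lambda). \tag{17}$$
Indeed, (16) then gives $q\ge y-\lambda'-\lambda>x+\lambda\ge p$, so $t=0$. Since $x>0$, this forces $p>0$ and $x-p=-h'(p)$. Solving for $p$ gives (17).

**Step 2: probability estimates.** All $O_P$ and $o_P$ terms below are uniform in $\beta$. Note that $\ell\to\infty$ and $\ell\le\log d$. The variance bound in S1, applied conditionally, gives
$$\|V_E\|=(\|v_E\|^2+\omega^2m)^{1/2}+O_P(1),\qquad\|V_F\|=(\|v_F\|^2+\omega^2m')^{1/2}+O_P(1). \tag{18}$$
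In the same way,
$$x\ge\sqrt m-O_P(1),\qquad y\ge\sqrt{m'}-O_P(1),\qquad\|u\|=(d+\|\theta_1\|^2)^{1/2}+O_P(1).$$

For a unit vector $b$ independent of $E$, the variable $\|b_E\|^2$ has a beta law with mean $m/d$ and variance at most $2m/d^2$. By polarization, any $b,b'$ that are jointly independent of $E$ satisfy
$$\langle b_E,b'_E\rangle=\frac md\langle b,b'\rangle+O_P\Big(\frac{\sqrt m}d\Big)\|b\|\|b'\|. \tag{19}$$
This applies to $u$ and $f$. In particular, $x=\{1+o_P(1)\}\sqrt{m/d}\,\|u\|$ and $y=\{1+o_P(1)\}\|u\|$.

**Step 3: a null TF is omitted.** Let $f=0$. By (16), $|z_1|\le\sqrt m+\ell$ and $0\le z_2\le\sqrt{m'}+2\ell+O_P(1)$. Then (18) gives
$$\|V_E\|\le\sqrt m+\rho^2\ell+O_P(1),\qquad\|V_F\|\le\sqrt{m'}+2\rho^2\ell+O_P(1).$$
Since $2\rho^2<1$, these norms are below $\lambda$ and $\lambda'$ with probability tending to one. By (15), $V\in C_2$.

**Step 4: a relevant TF is selected.** Now $\|f\|^2\ge\omega^4r^2\ge\ell^2d^{3/4}/2$. In each of the following two cases we discard events of vanishing probability.

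*Case 1: $\rho\langle u,f\rangle\ge-\|f\|^2/4$.* We have
$$\|v_F\|^2=\rho^2z_2^2+\|f_F\|^2+2(z_2/y)\,\rho\langle u_F,f_F\rangle.$$
Here $0\le z_2\le y$. By (16), $z_2=O(\sqrt d)$ and $z_2^2\ge m'-O_P(d^{3/4})$. By (19), $\|f_F\|^2=\{1-o_P(1)\}\|f\|^2$, and the last term is at least $-\|f\|^2/2-O_P(\sqrt{m/d})\|f\|$. Hence $\|v_F\|^2\ge\rho^2m'+\|f\|^2/3$. By (18),
$$\|V_F\|\ge\sqrt{m'}+c\ell^2d^{1/4}>\lambda+\lambda',$$
so $V\notin C_2$.

*Case 2: $\rho\langle u,f\rangle<-\|f\|^2/4$.* Since $|\rho|<1/2$ and $\langle\zeta,f\rangle=O_P(\|f\|)$, we have $\|\theta_1\|\ge\|f\|/3$. Hence $\|u\|\ge\sqrt d+c\ell^2d^{1/4}$, and
$$y-x\ge\|u\|-2x=\{1-O_P(d^{-1/4})\}\|u\|>\lambda'+2\lambda.$$
By (17), $z_1=-\min(x,\lambda)$. Thus $z_1<0$ and $z_1^2\ge m-O_P(\sqrt m)$. Now
$$\|v_E\|^2=\rho^2z_1^2+\|f_E\|^2+2(z_1/x)\,\rho\langle u_E,f_E\rangle.$$
Expand the last term by (19). Its main part is positive, because $z_1$ and $\rho\langle u,f\rangle$ are both negative. Its error is
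$$O_P\Big(\frac{\lambda\|u\|}{x}\,\frac{\sqrt m}d\Big)\|f\|=O_P(\sqrt{m/d})\,\|f\|.$$
Also $\|f_E\|^2=\{1+o_P(1)\}(m/d)\|f\|^2$, and $(m/d)\|f\|^2\ge c\ell^2\sqrt m$. This term dominates both errors, so $\|v_E\|^2\ge\rho^2m+c\ell^2\sqrt m$. By (18),
$$\|V_E\|\ge\sqrt m+c\ell^2>\lambda,$$
and again $V\notin C_2$. ∎

### S5 Proofs of the corollaries

*Corollary 1.* Fix one penalty from the list. The criterion splits over the blocks of $\Sigma$, and the data in different blocks are independent. The number $\alpha$ in Proposition 1 is the same for every TF.

Each pair has a stationary point with both curves non-zero with probability at most $2\alpha$. For each single TF, zero is stationary with probability $1-\alpha$. The true support is therefore available with probability at most $\{2\alpha(1-\alpha)\}^J\le2^{-J}$. A union bound over the list finishes the proof. ∎

*Corollary 2.* Let $\mathcal H$ be the span of $\phi_1,\dots,\phi_d$, with $d=\lfloor c_0\varepsilon^{-2/(2\nu+\gamma)}\rfloor$ and $0<c_0\le1$. Then $d\le T$, and both $\varepsilon^2d^\gamma$ and $d^{-2\nu}$ are of order $r_\gamma^2$.

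For the lower bounds, use the prior (3), or the priors of S3 with $B=1$. Those proofs do not require the penalty to be confined to $\mathcal H$. With probability tending to one, every non-zero curve satisfies
$$c\varepsilon^2d^\gamma\le\|\beta_k\|^2\le C\varepsilon^2d^\gamma.$$
Its smoothness sum is at most $C\varepsilon^2d^{2\nu+\gamma}$, which is at most 1 for small $c_0$. If $r/r_\gamma\to0$, the priors therefore concentrate on the parameter class, and consistency fails.

For the upper bounds, a penalty confined to $\mathcal H$ uses only the projections of the $U_k$. These follow (1) with the projected curves. A non-zero curve has a projection of squared norm at least $r^2-d^{-2\nu}$. This is of larger order than $\varepsilon^2d^\gamma$ when $r/r_\gamma\to\infty$, so Theorem 1(3) and Theorem 3 apply. ∎
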